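# Locally Private Episodic Reinforcement Learning with Heavy-tailed Rewards: Minimax Regret and the Price of Unknown Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon tabular Markov decision processes (MDPs) under $\epsilon$-local differential privacy (LDP), when the rewards have only a $(1+v)$-th moment bounded by $u$. Wu et al. (2023) introduced this problem and asked for its optimal regret and for a way to handle unknown $u$ and $v$. We answer both questions.

With $S$ states, $A$ actions, horizon $H$ and $K\ge H^6S^2A/\epsilon^2$ episodes, the minimax regret is $HK\min\{1,u^{\frac1{1+v}}(S^2A/(\epsilon^2K))^{\frac v{2+2v}}\}$ up to logarithmic factors. No algorithm attains this rate for all $v$ at once. If an algorithm has regret $R$ on bounded rewards, it must pay an additional $HK\min\{1,u^{\frac2{2+v}}(SA/(\epsilon^2R))^{\frac v{2+v}}\}$ on heavy-tailed rewards. An efficient algorithm with *decreasing* truncation thresholds matches this trade-off in $K,R,A,\epsilon$ and $u$, for all tails simultaneously. A second algorithm also matches it in $S$ and $H$, for large $K$ and $\log S\lesssim H\le SA$. It uses the fact that, under LDP, detecting a harmful tail takes $SH$ times fewer episodes than estimating it.

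## 1. Introduction

Reinforcement learning (RL) systems in medicine, finance and recommendation learn from trajectories that users may not wish to reveal. Under *local differential privacy*, each user randomizes her data before the agent sees it. The noise must be scaled to the range of the data, so nearly all work on private RL assumes bounded rewards.

Rewards in these applications are often heavy-tailed. Wu et al. (2023) therefore studied private MDPs whose rewards have a $(1+v)$-th moment at most $u$, for some $v\in(0,1]$. Under LDP they stated an upper bound of order $K^{\frac{2+v}{2+2v}}$ and a lower bound of order $K^{\frac1{1+v}}$, and asked whether a better algorithm closes the gap. They also asked what can be done when $u$ and $v$ are unknown. This second question is pressing under LDP, because the agent has to fix a truncation threshold before the user speaks and never sees what was cut off.

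For bandits with known tails, Zhou and Zhang (2024) showed that the larger exponent is correct. To our knowledge, the rate for MDPs has remained open, and the private problem with unknown tails has remained open even for bandits. Our contributions are as follows.

1. We give an efficient, model-free value-iteration algorithm. Its only tuning parameter is the regret $R$ that one accepts on bounded rewards. When tuned to $(u,v)$, it is minimax optimal in all of $S,A,H,K,\epsilon,u$. With $R\asymp K^\alpha$ and no knowledge of the tails, its regret exponent is $\max\{\alpha,1-\frac{\alpha v}{2+v}\}$ for every $v$. The exponent curve of any algorithm lies above one of these.

2. We give a policy-elimination algorithm that tests for a harmful tail before paying to estimate it. It determines the trade-off between bounded and heavy-tailed rewards in all parameters, including $S$ and $H$.

3. We prove the matching lower bounds. The first also shows that the LDP upper bounds stated by Wu et al. cannot hold, because their dependence on $S$ is too small.

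Table 1 summarizes the results. Proofs are in the Appendix.

| Problem | Source | Upper bound | Lower bound |
|---|---|---|---|
| Bandits, known tails | Zhou and Zhang (2024) | $(A/\epsilon^2)^{\frac v{2+2v}}K^{\frac{2+v}{2+2v}}$ | matching |
| MDPs, known tails | Wu et al. (2023) | $H^{\frac{1+2v}{1+v}}(SA/\epsilon^2)^{\frac v{2+2v}}K^{\frac{2+v}{2+2v}}$ (see Remark 3) | $(SA/\epsilon^2)^{\frac v{1+v}}K^{\frac1{1+v}}$ |
| MDPs, known tails | **Corollary 1** | $H(S^2A/\epsilon^2)^{\frac v{2+2v}}K^{\frac{2+v}{2+2v}}$ | matching |
| MDPs, unknown tails | **Theorems 2 and 4** | $SHR+HK\big(\frac{SA}{\epsilon^2R}\big)^{\frac v{2+v}}$ | $HK\big(\frac{SA}{\epsilon^2R}\big)^{\frac v{2+v}}$ |

*Table 1. Leading terms of the regret under $\epsilon$-LDP for $u=1$, without logarithms. In the last row, $R$ is the regret allowed on bounded rewards.*

## 2. Preliminaries

### 2.1 MDPs with Heavy-tailed Rewards

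An MDP has $S$ states, $A\ge2$ actions and $H$ steps. A *cell* is a triple $x=(h,s,a)$, and there are $D=SAH$ cells. The first state is drawn from a fixed unknown distribution. In cell $x$ the user receives a reward $X(x)$ with mean $r(x)$, and independently moves to a state drawn from $P_x$. We write $s_h,x_h,X_h$ for the state, cell and reward at step $h$.

Policies are Markov and may be randomized. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$, and put $J(\pi)=\langle d^\pi,r\rangle$ and $J^*=\max_\pi J(\pi)$. If $\pi_k$ is played in episode $k$, we write $d_k=d^{\pi_k}$ and
$$\mathrm{Reg}=\mathbb E\sum_{k=1}^K\big(J^*-J(\pi_k)\big).$$
A deterministic policy *prescribes* $(h,s,a)$ if it chooses $a$ at $(h,s)$, whether or not $s$ is reached.

As in Wu et al., a bound on the mean rewards is known, and we rescale so that $|r(x)|\le1$. For $u\ge1$ and $v\in(0,1]$, let $\mathcal M(u,v)$ be the class of such MDPs with $\mathbb E|X(x)|^{1+v}\le u$ for all $x$. Each of these classes contains $\mathcal M_{\rm b}$, the class with rewards in $[-1,1]$.

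Let $\mathrm{clip}_B$ denote projection onto $[-B,B]$. The bias caused by clipping is at most $\beta_B(x)=\mathbb E(|X(x)|-B)_+$. On $\mathcal M(u,v)$,
$$\beta_B(x)\le uB^{-v},\qquad \mathbb E\,\mathrm{clip}_B(X(x))^2\le uB^{1-v}.\tag{1}$$
We call $B$ *safe* if $B\ge H$ and $\mathbb E\,\mathrm{clip}_B(X(x))^2\le B^2/H$ for all $x$. Any threshold larger than a safe one is safe.

Our results involve an estimation rate and a detection rate:
$$\mathsf{Est}(u,v)=HK\min\Big\{1,\;u^{\frac1{1+v}}\Big(\frac{S^2A}{\epsilon^2K}\Big)^{\frac v{2+2v}}\Big\},$$
$$\mathsf{Det}(u,v;R)=HK\min\Big\{1,\;u^{\frac2{2+v}}\Big(\frac{SA}{\epsilon^2R}\Big)^{\frac v{2+v}}\Big\}.$$
We omit $(u,v)$ when they are clear. If $\mathsf{Est}<HK$, substitution gives $\mathsf{Det}(\mathsf{Est}/(SH))=\mathsf{Est}$. Hence, in all cases,
$$R\ge\mathsf{Est}\quad\Longrightarrow\quad\mathsf{Det}\big(R/(SH)\big)\le\mathsf{Est}.\tag{2}$$

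Let $L=\lceil C\log(2SAHK)\rceil$ for a large absolute constant $C$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $L$, uniformly in $u$ and $v$.

### 2.2 LDP in Episodic Reinforcement Learning

**Definition 1 (LDP).** In episode $k$, the agent uses earlier messages and its own randomness to choose a policy $\pi_k$ and a channel $Q_k$. A new user runs $\pi_k$, obtains a trajectory $\omega$, and sends one draw from $Q_k(\cdot\mid\omega)$. The algorithm is $\epsilon$-LDP if $Q_k(E\mid\omega)\le e^\epsilon Q_k(E\mid\omega')$ for all $k,\omega,\omega'$ and $E$.

Throughout, $\epsilon\in(0,1]$. Both algorithms use the following PRIVATIZER. A *query* is a vector-valued function $z$ of the trajectory, together with an *envelope* $\Lambda\ge1$. The agent draws a vector $\xi$ of independent uniform signs. The user returns
$$Y=\mathrm{clip}_{L\Lambda}(\langle\xi,z\rangle)+\mathrm{Lap}(2L^2\Lambda/\epsilon),$$
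and the agent forms $\hat z=Y\xi$. Each answer is $\epsilon/L$-LDP, and we ask at most $L$ queries per episode. **Both algorithms are therefore $\epsilon$-LDP, whatever the reward distributions.**

Write $\mathbb E_k$ for expectation given the past and the policy and queries of episode $k$. A query is *admissible* if, under this conditioning, $\|z\|_2\le H\Lambda$ surely and $\|z\|_2\le\Lambda$ with probability at least $1-2^{-L}$.

A *window* $W$ is either an interval of episodes, or the episodes of an interval that prescribe a given cell. For a query asked throughout $W$ with envelopes $\Lambda_k$, put
$$E_W=\gamma\Big(\sum_{k\in W}\Lambda_k^2\Big)^{1/2},\qquad\gamma=\frac{10L^3}{\epsilon}.$$

**Lemma 1 (Utility of the PRIVATIZER).** For either algorithm below, the following holds with probability at least $1-1/K$. For every type of query, every coordinate $i$, and every window $W$ throughout which the query is admissible,
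$$\Big|\sum_{k\in W}\big(\hat z_k(i)-\mathbb E_kz_k(i)\big)\Big|\le E_W.$$

## 3. Private Value-iteration for Unknown Tails

### 3.1 Nested Reward Intervals

Each cell keeps an interval $I(x)=[\underline r(x),\overline r(x)]$ of width $w(x)$, initially $[-1,1]$. In an episode with a deterministic policy and a threshold $B_k\ge H$, we ask two queries with envelope $LB_k$:
$$z^{N}(h,s)=\mathbb 1\{s_h=s\},\qquad z^{Z}(h,s)=\mathbb 1\{s_h=s\}\,\mathrm{clip}_{B_k}(X_h).$$

For each prescribed cell $x=(h,s,a)$, let $W$ consist of the episodes that prescribed $x$ since $I(x)$ last changed. Let $\hat N$ and $\hat Z$ be the sums of $\hat z^N(h,s)$ and $\hat z^Z(h,s)$ over $W$. If $w(x)\hat N\ge16E_W$, we replace $I(x)$ by its subinterval of half the width whose midpoint is closest to $\hat Z/\hat N$.

A subscript $k$ denotes the value in force during episode $k$.

**Lemma 2.** On the event of Lemma 1, the following hold for every $n$.

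(a) $\sum_{k\le n}\langle d_k,w_k\rangle\le H+20\gamma SH\big(AL^3\sum_{k\le n}B_k^2\big)^{1/2}$.

(b) If $B$ is safe and $B_k\ge B$ for all $k\le n$, then $\mathrm{dist}(r(x),I_k(x))\le\beta_B(x)$ for all $x$ and all $k\le n+1$.

Part (a) needs no assumption on the tails. Because the intervals are nested, later data collected with too small a threshold cannot undo what part (b) has established.

### 3.2 Value-iteration with Decreasing Thresholds

Algorithm 1 starts with a large threshold and lowers it over time. It keeps an upper bound $G(x)$ on the value that follows each cell, and lowers this bound only when a sequential test certifies the change. It never estimates a transition kernel. It uses $\tilde O(SAH)$ memory and $\tilde O(SAH)$ time per episode. Put
$$R_1=H^{5/2}S\sqrt{AK}/\epsilon.$$

> **Algorithm 1: Private-Shrink-VI.** Input: $R\ge R_1$.
>
> Initialize $G(h,s,a)=3(H-h)$. Let $\Theta=\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$. For $k=1,\dots,K$:
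>
> 1. Set $\tilde r=\overline r+w$, $V_{H+1}=0$ and $V_h(s)=\max_a(\tilde r+G)(h,s,a)$. Let $\pi_k$ be a deterministic greedy policy. For $\theta\in\Theta$, set $c^\theta(x)=\theta(\lfloor G(x)/\theta\rfloor-1)$.
> 2. Play $\pi_k$, and update the intervals with threshold $B_k=\epsilon R/(SH\sqrt{Ak})$.
> 3. For each $\theta\in\Theta$, ask the query $z^\theta(h,s)=\mathbb 1\{s_h=s\}\big(c^\theta(x_h)-V_{h+1}(s_{h+1})\big)$ with envelope $LH$.
> 4. For each prescribed $x=(h,s,a)$ and each $\theta$, let $W$ consist of the episodes that prescribed $x$ since $c^\theta(x)$ last changed. If $\sum_{i\in W}\hat z_i^\theta(h,s)>E_W$, set $G(x)\leftarrow\min\{G(x),c^\theta(x)\}$.

**Theorem 1 (Regret of Private-Shrink-VI).** For every MDP and every $n\le K$ such that $B_n$ is safe,
$$\mathrm{Reg}\le\tilde O(RK/n)+2HK\max_x\beta_{B_n}(x).\tag{3}$$
In particular, the regret is $\tilde O(R)$ on $\mathcal M_{\rm b}$. Simultaneously for all $(u,v)$, the regret on $\mathcal M(u,v)$ is
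$$\tilde O\Big(R+\mathsf{Det}\big(u,v;R/(SH)\big)\Big).$$

Together with the lower bound in Theorem 3, this settles the case of known tails.

**Corollary 1 (Minimax regret).** The minimax $\epsilon$-LDP regret on $\mathcal M(u,v)$ is at least $\mathsf{Est}/13$ and at most $\tilde O(\mathsf{Est}+R_1)$. It is $\tilde\Theta(\mathsf{Est})$ whenever $K\ge H^6S^2A/\epsilon^2$. For fixed $H$, it is $\tilde\Theta(\mathsf{Est})$ for every $K$.

**Remark 1.** The rate is linear in $H$, so the leading term pays nothing for sharing the privacy budget among $H$ rewards. The reason is that large rewards are rare. At a safe threshold $B$, the vector of all $H$ clipped rewards has Euclidean norm $\tilde O(B)$, which is the size of a single clipped reward.

## 4. Private Policy Elimination with Tail Detection

Theorem 1 contains $\mathsf{Det}(R/(SH))$, whereas our lower bound contains $\mathsf{Det}(R)$. The lower bound is the correct one. An agent can learn that some good policy has a harmful tail long before it can locate the cells responsible.

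Algorithm 2 uses two thresholds, $b$ and $B=\sqrt{SH}\,b$. Testing for harmful tails up to $B$ costs about as much as estimating rewards at $b$. The algorithm estimates at $B$ only if the test raises an alarm.

We treat the initial distribution as the transition law of a dummy cell at step $0$, which every policy prescribes and visits. Put $R_2=SR_1$.

> **Algorithm 2: Private-Scan-Eliminate.** Input: $R\ge R_2$.
>
> Let $\Pi$ be the set of deterministic policies. For $\Delta=1,\frac12,\frac14,\dots$, as long as $\Delta\ge R/(HK)$, set
> $$b=\Big(\frac{\Delta\epsilon^2R}{S^2AH}\Big)^{1/2},\qquad B=\sqrt{SH}\,b,$$
> and run the following phase.
>
> 1. **Model.** In each episode, ask $z(h,s,s')=\mathbb 1\{s_h=s,s_{h+1}=s'\}$ for $0\le h<H$, with envelope $\sqrt H$. For $x=(h,s,a)$, let $W$ consist of the episodes of this step so far that prescribed $x$, and let $\hat N(x,s')=\sum_{k\in W}\hat z_k(h,s,s')$. With $0/0=0$, set
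> $$\underline P_x(s')=\frac{(\hat N(x,s')-E_W)_+}{\sum_{s''}(\hat N(x,s'')+E_W)_+}.$$
> Let $\underline d^\pi$ be the occupancy under this substochastic kernel, and let $\mathrm{leak}(\pi)$ be the mass lost before step $H$. Play a policy in $\Pi$ of largest leak until all leaks in $\Pi$ are at most $\Delta$. Then freeze $\underline P$.
> 2. **Scan.** Let $\mu$ be a G-optimal design (Lemma 4) for $\{\underline d^\pi:\pi\in\Pi\}$. Put $i_*=\lceil\log_2(SHDL)\rceil$ and $g_i=2^{i/2}H\Delta/\sqrt{DL}$. For $0\le i<i_*$, draw $2^iL$ policies independently from $\mu$. Play each for $\lceil(12\gamma LB/g_i)^2\rceil$ episodes, asking the scalar query
> $$T=\sum_h\big(\min\{|X_h|,B\}-b\big)_+$$
> with envelope $3LB$. Raise an alarm if the average of $\hat T$ for some policy drawn at level $i$ exceeds $g_i/2$.
> 3. **Estimate.** Set $y=B$ after an alarm and $y=b$ otherwise. Restart the intervals of Section 3.1 with the constant threshold $y$. Play a policy in $\Pi$ maximizing $\langle\underline d^\pi,w\rangle$ until this maximum is at most $H\Delta$.
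> 4. **Eliminate.** Put $\hat J(\pi)=\langle\underline d^\pi,\overline r\rangle$. Keep the policies whose $\hat J$ is within $8H\Delta$ of the maximum over $\Pi$.
>
> After the last phase, play any policy in $\Pi$. Stop whenever $K$ episodes have been used.

**Theorem 2 (Regret of Private-Scan-Eliminate).** Algorithm 2 has regret

(a) $\tilde O(R)$ on $\mathcal M_{\rm b}$, and on every $\mathcal M(u,v)$ with $\mathsf{Est}(4u\sqrt{DL},v)\le R$;

(b) $\tilde O(SHR+\mathsf{Det}(u,v;R))$ on every $\mathcal M(u,v)$.

(c) Suppose one pair $(u,v)$ is given, and after an alarm $y$ is set to the median of $b$, $(u/\Delta)^{1/v}$ and $B$. Then the regret is $\tilde O(R)$ on $\mathcal M_{\rm b}$ and $\tilde O(R+\mathsf{Est}+\mathsf{Det}(R))$ on $\mathcal M(u,v)$.

The matching lower bound (Theorem 4) assumes
$$SA\ge3,\qquad1+\lceil\log_AS\rceil\le H\le SA.\tag{4}$$

**Corollary 2 (The exact trade-off).** Assume (4) and $K\ge S^6AH^6/\epsilon^2$. There is a factor $\lambda=\tilde O(1)$ such that the following holds for all $R\ge\lambda R_2$. Among $\epsilon$-LDP algorithms with regret at most $R$ on $\mathcal M_{\rm b}$, the best worst-case regret on $\mathcal M(u,v)$ is
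$$\tilde\Theta\big(\mathsf{Est}(u,v)+\mathsf{Det}(u,v;R)\big).$$
A single algorithm that does not know $(u,v)$ attains this on all classes with $\mathsf{Det}(u,v;R)\ge SHR$.

**Remark 2.** The two terms are equal at $R=\mathsf{Est}/(SH)$. In a bandit, an agent that is minimax optimal for heavy tails must therefore pay the heavy-tailed rate on bounded rewards too. In an MDP with large $K$, it can do better on bounded rewards by a factor of $SH$, and by no more, up to logarithms for fixed $v$.

## 5. Lower Bounds

### 5.1 Regret Lower Bound for Known Tails

In the hard instances, the state at every step is uniformly random. At each pair $(h,s)$, one hidden action pays a large reward with small probability.

**Theorem 3.** Every $\epsilon$-LDP algorithm has regret at least $\mathsf{Est}(u,v)/13$ on some MDP in $\mathcal M(u,v)$.

**Remark 3.** Take $u=v=\epsilon=H=1$, $A=2$ and $K=S^8$. Theorems 3 and 6 of Wu et al. (2023) then assert regret $\tilde O(S^{6.25})$, while Theorem 3 above gives $\Omega(S^{6.5})$. Their argument bounds the noise in a reward counter by the square root of the number of *visits* to its cell. In their protocol every user adds noise to every counter, so the noise grows with the number of *episodes*.

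### 5.2 Regret Lower Bound for Unknown Tails

Here the hard instances are deterministic. The agent repeatedly chooses among $SA$ options, of which one pays a small sure reward. It has to decide whether another option hides a rare large reward.

**Theorem 4.** Assume (4). If an $\epsilon$-LDP algorithm has regret at most $R$ on $\mathcal M_{\rm b}$, then for every $(u,v)$ its regret on some MDP in $\mathcal M(u,v)$ is at least
$$\frac{\mathsf{Det}(u,v;R)}{200\,(1+\lceil\log_AS\rceil)}.$$

**Remark 4 (All attainable exponents).** Fix $S,A,H$ satisfying (4), and fix $\epsilon$ and $u$. Suppose an algorithm has regret exponent $\alpha$ on $\mathcal M_{\rm b}$. By Theorem 4 and the inclusion $\mathcal M_{\rm b}\subset\mathcal M(u,v)$, its exponent on $\mathcal M(u,v)$ is at least
$$\max\Big\{\alpha,\;1-\frac{\alpha v}{2+v}\Big\}.$$
Theorem 1 attains this curve for each $\alpha\in[1/2,1]$, for all $v$ at once. A curve with $\alpha<1/2$ lies above the one with $\alpha=1/2$. For example, the optimal regret $K^{3/4}$ at $v=1$ forces regret $K^{17/20}$ at $v=1/2$, where $K^{5/6}$ is possible with known tails.

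## 6. Conclusion and Future Work

We determined the minimax regret of locally private episodic RL with heavy-tailed rewards, and the price of not knowing the tails. The first is governed by estimating the tails and the second by detecting them.

Several questions remain. Algorithm 2 is not computationally efficient. For classes near the crossover, where neither Theorem 2(a) nor the last sentence of Corollary 2 applies, Theorem 1 gives simultaneous adaptation that is tight only up to a factor $\tilde O((SH)^{v/(2+v)})$. We do not claim that the transition-learning terms $R_1$ and $R_2$ are optimal. Our upper bounds use a fixed initial distribution and channels that depend on earlier messages. Finally, we have not treated unknown tails under joint differential privacy.

# Appendix

## A. Related Work and Challenges

Locally private RL with bounded rewards was studied by Garcelon et al. (2021), Chowdhury and Zhou (2022), Qiao and Wang (2023) and Richard (2026). Richard uses deterministic policies to save a factor $\sqrt A$, and uniformly random contexts to gain a factor $\sqrt S$ in the lower bound. We use both devices.

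Without privacy, heavy tails were studied by Bubeck et al. (2013) for bandits and by Zhuang and Sui (2021) for MDPs. Tao et al. (2022) introduced the private bandit problem, and Zhou and Zhang (2024) corrected its LDP rate. Adaptation to unknown moments in non-private bandits is studied by Genalti et al. (2024), Genalti and Metelli (2026) and Do and Nguyen (2026).

Several other ingredients have precedents:

- Moving from the hardest class to easier ones, and describing adaptation by a family of exponent curves, follows Hadiji (2019) on unknown smoothness.
- Certified decreases of values recall Strehl et al. (2006), and the $(1+1/H)$ recursion follows Jin et al. (2018).
- The PRIVATIZER is a random-projection mechanism in the spirit of Bassily and Smith (2015) and Duchi et al. (2018).
- Policy elimination with an absorbing model appears in Qiao et al. (2022).
- The sampling schedule of the scan is Levin's work-investment strategy (see Goldreich, 2017).

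**Challenges.** First, the agent cannot re-truncate old data, and it does not know when its threshold has become too small. Nested intervals and the doubled bonus $\overline r+w$ limit the resulting damage. Second, the private signal of a tail is the *square* of its mass under the policy played. Visiting every cell often enough does not by itself give a good test, which is why the scan uses a G-optimal design and tests policies one at a time. Third, this design must be built without knowing the transitions. A model that underestimates every occupancy suffices, because tail masses are nonnegative.

## B. Technical Lemmas

**Lemma 3 (Khas'minskii's argument).** Let $Z_1,\dots,Z_H\in[0,c]$ be adapted to $(\mathcal F_h)$, with $\mathbb E[\sum_{i\ge h}Z_i\mid\mathcal F_{h-1}]\le c$ for all $h$. Then $\mathbb P(\sum_hZ_h>3cL)\le2^{-L}$.

*Proof.* Cut the sequence into blocks, closing a block as soon as its sum exceeds $2c$. Every block has sum at most $3c$. By Markov's inequality, each new block closes with conditional probability at most $1/2$. A total above $3cL$ requires $L$ closed blocks. ∎

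**Lemma 4 (Kiefer and Wolfowitz, 1960).** Every finite set $\mathcal Z\subset\mathbb R^D$ carries a distribution $\mu$, called a G-optimal design, such that $\langle z,t\rangle^2\le D\,\mathbb E_{z'\sim\mu}\langle z',t\rangle^2$ for all $z\in\mathcal Z$ and $t\in\mathbb R^D$.

**Lemma 5.** Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript of an $\epsilon$-LDP algorithm in two MDPs. Let $\mathrm{TV}(\pi)$ be the total variation distance between their trajectory laws under $\pi$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le12\epsilon^2\,\mathbb E_{\mathbb P}\sum_k\mathrm{TV}(\pi_k)^2.$$

*Proof.* By Theorem 1 of Duchi et al. (2018), an $\epsilon$-LDP channel maps two laws at distance $\mathrm{TV}$ to laws with divergence at most $4(e^\epsilon-1)^2\mathrm{TV}^2\le12\epsilon^2\mathrm{TV}^2$. Apply the chain rule. ∎

**Proof of Lemma 1.** *Bias.* For fixed $z$ we have $\mathbb E_\xi[\xi_i\langle\xi,z\rangle]=z(i)$. If $\|z\|_2\le\Lambda$, Hoeffding's inequality shows that clipping changes this expectation by at most
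$$\int_{L\Lambda}^\infty2e^{-t^2/(2\Lambda^2)}\,dt\le\Lambda/K.$$
For an admissible query, the remaining trajectories contribute at most $(L+H)\Lambda2^{-L}\le\Lambda/K$. So the total bias over a window is at most $2\max_{k\in W}\Lambda_k$.

*Fluctuations.* This part does not use admissibility. Put $\sigma_k=L^2\Lambda_k/\epsilon$ and $M_k=\hat z_k(i)-\mathbb E_k\hat z_k(i)$. Then $M_k$ is a centered variable bounded by $2\sigma_k$ plus an independent $\mathrm{Lap}(2\sigma_k)$ variable. Hence $\mathbb E_ke^{tM_k}\le e^{10t^2\sigma_k^2}$ for $|t|\le1/(4\sigma_k)$.

Fix a query type, a coordinate, a starting episode, a rule selecting the window, and a number $\sigma=2^jL^2/\epsilon$. Sum the selected $M_k$, stopping just before $\sum\sigma_k^2$ exceeds $\sigma^2$. Selection and stopping are both predictable. Ville's inequality with $t=\pm1/(4\sigma)$ bounds all partial sums in absolute value by $4\sigma L$, except with probability $4e^{-L}$.

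Our regret bounds are trivial when $R\ge HK$, so we assume $R<HK$ here and in Appendices C and D. All envelopes are then polynomial in $SAHK$, and so is the number of choices above. Take a union bound, and for each window use the smallest $\sigma\ge(\sum_W\sigma_k^2)^{1/2}$. The fluctuation is at most $8L(\sum_W\sigma_k^2)^{1/2}=0.8E_W$. Adding the bias gives the claim. ∎

Appendices C and D argue on the event of Lemma 1. Its complement adds at most $2H$ to the regret.

## C. Proofs of Section 3

### C.1 Proof of Lemma 2

For a cell $x$ and one of its windows $W$, let $N=\sum_{k\in W}d_k(x)$. Note that $d_k(x)=0$ when $x$ is not prescribed. The query $z^N$ has norm $\sqrt H$, so it is always admissible, and $|\hat N-N|\le E_W$.

(a) Let $W$ consist of all episodes up to $n$ that prescribe $x$ while its width has a given value $w$. The interval was not halved before the last episode of $W$. Since $w\le2$,
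$$wN\le16E_W+2E_W+2\le20E_W.$$
Widths at most $1/K$ contribute at most $H$ in total. For each $(h,s)$, the larger widths give at most $AL$ windows, and these are disjoint. By Cauchy–Schwarz, their values $E_W$ sum to at most $\gamma(AL\sum_{k\le n}L^2B_k^2)^{1/2}$. Now sum over $(h,s)$.

(b) Each $B_k$ with $k\le n$ is safe. Lemma 3 with $Z_h=\mathrm{clip}_{B_k}(X_h)^2$ and $c=B_k^2$ shows that $z^Z$ is admissible. Write $\beta=\beta_B(x)$. The claim is trivial if $\beta\ge2$, so assume $\beta<2$.

Consider a halving. There $\hat N\ge8E_W$, so $N>0$. Let $r'$ be the average of $\mathbb E\,\mathrm{clip}_{B_k}(X(x))$ over $k\in W$ with weights $d_k(x)/N$. Then $|r'-r(x)|\le\beta$, $|r'|\le3$ and $|\hat Z-r'N|\le E_W$. It follows that
$$|\hat Z/\hat N-r(x)|\le\beta+4E_W/\hat N\le\beta+w/4.$$
The new upper endpoint is at least $\min\{\hat Z/\hat N+w/4,\ \overline r(x)\}$. By induction this is at least $r(x)-\beta$. The lower endpoint is symmetric. ∎

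### C.2 Proof of Theorem 1

We have $B_k\ge H^{3/2}$ and $\sum_kB_k^2\le L\epsilon^2R^2/(S^2H^2A)$. Lemma 2(a) therefore gives
$$\sum_{k\le K}\langle d_k,w_k\rangle=\tilde O(R).\tag{5}$$
The quantities $\tilde r_k\in[-1,3]$, $G_k$ and $V_k$ are nonincreasing in $k$. For $x$ at step $h$, write $P_xV_k$ for the mean of $V_{k,h+1}$ under $P_x$, and put $\rho_k(x)=G_k(x)-P_xV_k$.

**Step 1: $\rho_k\ge0$, and the queries $z^\theta$ are admissible.** We use induction on $k$. The initialization gives $\rho_1\ge0$.

Suppose $\rho_k\ge0$. Backward induction gives $-(H-h+1)\le V_{k,h}\le3(H-h+1)$. Along a trajectory of $\pi_k$, define
$$U_h=3H-V_{k,h}(s_h)-\sum_{i<h}\tilde r_k(x_i)\in[0,4H].$$
Since $\pi_k$ is greedy, the increments are $\delta_h=U_{h+1}-U_h=G_k(x_h)-V_{k,h+1}(s_{h+1})$. Their conditional means are $\rho_k(x_h)\ge0$. As $U_h\ge0$,
$$\mathbb E[\delta_h^2\mid s_1,\dots,s_h]\le\mathbb E[U_{h+1}^2-U_h^2\mid s_1,\dots,s_h].$$
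These bounds telescope, so Lemma 3 applies to $Z_h=\delta_h^2$ with $c=16H^2$.

The entry of $z^\theta$ at $(h,s_h)$ is within $2$ of $\delta_h$, and all other entries vanish. Thus $\|z^\theta\|_2\le7H\sqrt L+2\sqrt H\le LH$ with probability at least $1-2^{-L}$. Also $\|z^\theta\|_2\le6H^{3/2}$ surely. So the queries of episode $k$ are admissible.

If a test fires after episode $k$, Lemma 1 gives $\sum_{i\in W}d_i(x)(c^\theta(x)-P_xV_i)>0$. Hence, for some $i\le k$, we have $c^\theta(x)>P_xV_i\ge P_xV_{k+1}$. If no test fires at $x$, then $G_{k+1}(x)=G_k(x)\ge P_xV_{k+1}$. In both cases $\rho_{k+1}(x)\ge0$.

Let $\nu_k$ be the mean of $V_{k,1}$ under the initial distribution. Since $\rho_k\ge0$, backward induction gives
$$\nu_k\ge\langle d^\pi,\tilde r_k\rangle\quad\text{for every }\pi.\tag{6}$$

**Step 2: the residuals.** Fix a realization of the run and let $r^\circ=\overline r_K$. This vector lies in every $I_k$. Let $V^\circ$ be the optimal value function for the rewards $r^\circ$, and put $e_k(x)=G_k(x)-P_xV^\circ$. Since $\tilde r_k\ge r^\circ$ and $\rho_k\ge0$, we have $V_k\ge V^\circ$. Therefore
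$$0\le\rho_k(x)\le e_k(x)\le4H.$$

A *$\theta$-window* of $x$ consists of all episodes that prescribe $x$ while $c^\theta(x)$ has one given value. The test for $\theta$ did not fire before the last episode of such a window, because firing changes $c^\theta(x)$. The last episode contributes at most $4H$, and $G_k-c^\theta<2\theta$. So Lemma 1 gives
$$\sum_{k\in W}d_k(x)\rho_k(x)\le2\theta\sum_{k\in W}d_k(x)+3\gamma LH\sqrt{|W|}.\tag{7}$$

Call a $\theta$-window *selected* if it contains an episode with $16H\theta\le e_k(x)<32H\theta$. We use three facts.

- Every episode that prescribes $x$ and has $e_k(x)\ge16H/K$ lies in a selected window. In the other episodes that prescribe $x$, we have $\rho_k(x)<16H/K$.
- For each $x$ and $\theta$, at most $17H$ windows are selected. Indeed, $G_k(x)$ is monotone, and $\lfloor G_k(x)/\theta\rfloor$ takes at most $16H+1$ values on the range in question.
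- On a selected $\theta$-window, $G_k(x)$ varies by less than $\theta$, so $e_k(x)\ge15H\theta$ throughout. The terms $2\theta$ from selected windows containing a given $k$ therefore sum to at most $4e_k(x)/(15H)\le e_k(x)/(2H)$.

Let $\mathcal P_h$, $\mathcal E_h$ and $\mathcal W_h$ be the sums of $d_k\rho_k$, $d_ke_k$ and $d_k(\tilde r_k-r^\circ)$ over all episodes and all cells at step $h$. For fixed $(h,s,\theta)$ there are at most $17HA$ selected windows, and they are disjoint. Summing (7) and using Cauchy–Schwarz,
$$\mathcal P_h\le\frac{\mathcal E_h}{2H}+\mathcal N,\qquad\mathcal N=16H+3\gamma L^2HS\sqrt{17HAK}=\tilde O(R_1/H).\tag{8}$$

**Step 3: regret for the rewards $r^\circ$.** Put $F_h=\sum_{i\ge h}(\mathcal W_i+\mathcal P_i)$. By telescoping, $F_h$ is the sum over $k$ of the mean, under $\pi_k$, of $V_{k,h}(s_h)$ minus the $r^\circ$-value of $\pi_k$ at $(h,s_h)$. That value is at most $V^\circ_h(s_h)$, so
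$$\mathcal E_h\le\mathcal P_h+F_{h+1}.$$
With (8), this gives $\mathcal P_h\le F_{h+1}/H+2\mathcal N$. Hence
$$F_h\le(1+1/H)F_{h+1}+\mathcal W_h+2\mathcal N.$$
Write $J^\circ(\pi)=\langle d^\pi,r^\circ\rangle$. Using $\tilde r_k-r^\circ\le2w_k$ and (5), we obtain
$$F_1=\sum_k\big(\nu_k-J^\circ(\pi_k)\big)=\tilde O(R).\tag{9}$$
No assumption on the tails has been used so far.

**Step 4: regret for the true rewards.** Let $B_n$ be safe, and put $\beta=\max_x\beta_{B_n}(x)$. By Lemma 2(b), $r\le\tilde r_n+\beta$. Since $r^\circ\le\overline r_n$ and $\tilde r_n=2\overline r_n-\underline r_n$, the same lemma gives
$$r\ge\underline r_n-\beta\ge2r^\circ-\tilde r_n-\beta.$$
Apply (6) at time $n$, both to an optimal policy and to $\pi_k$. For *every* $k$, including $k>n$, this yields
$$J^*-J(\pi_k)\le2\big(\nu_n-J^\circ(\pi_k)\big)+2H\beta.$$

Let $J^\circ_*=\max_\pi J^\circ(\pi)$. The sequence $\nu_k$ is nonincreasing and at least $J^\circ_*$. So (9) gives $\nu_n-J^\circ_*\le F_1/n$ and $\sum_k(J^\circ_*-J^\circ(\pi_k))\le F_1$. The regret is therefore at most $4KF_1/n+2HK\beta$, which proves (3).

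**Step 5: the classes.** On $\mathcal M_{\rm b}$, take $n=K$, for which $\beta=0$. On $\mathcal M(u,v)$, we use the equivalence
$$\Delta\ge u^{\frac2{2+v}}\zeta^{\frac v{2+v}}\iff u\,(\Delta/\zeta)^{-v/2}\le\Delta.\tag{10}$$
Put $\zeta=S^2AH/(\epsilon^2R)$ and $\Delta=\max\{R/(HK),\,u^{\frac2{2+v}}\zeta^{\frac v{2+v}}\}$. If $\Delta>1$, the claim is trivial.

Otherwise take $n=\lfloor R/(H\Delta)\rfloor\in[1,K]$. Then $B_n^2=R/(H\zeta n)\ge\Delta/\zeta$, so $uB_n^{-v}\le\Delta\le1$ by (10). By (1), $B_n$ is safe and $\beta\le\Delta$. Since $n\ge R/(2H\Delta)$, the bound (3) is $\tilde O(HK\Delta)$, as claimed. ∎

### C.3 Proof of Corollary 1

For the upper bound, use Theorem 1 with $R=\max\{\mathsf{Est},R_1\}$, and apply (2). The lower bound is Theorem 3.

Put $\eta=S\sqrt{A/K}/\epsilon$. If $\eta\ge1$, then $\mathsf{Est}=HK$ and the trivial upper bound matches. Otherwise $\mathsf{Est}\ge HK\sqrt\eta$, while $R_1=H^{5/2}K\eta$. Hence $R_1\le H^{3/2}\mathsf{Est}$, and $R_1\le\mathsf{Est}$ when $\eta\le H^{-3}$. ∎

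## D. Proofs of Section 4

### D.1 Proof of Theorem 2

There are at most $L$ phases. In each, $\Delta\ge R/(HK)$ and $R\ge R_2$, so
$$b\ge SH^{3/2},\qquad m:=\frac R{H\Delta}=\frac{b^2S^2A}{\epsilon^2\Delta^2}.\tag{11}$$

Call a phase *regular* if $b$ is safe and, for all $x$,
$$\beta_B(x)\le\Delta,\qquad\beta_b(x)\le\sqrt{SH}\,\Delta.$$
On $\mathcal M_{\rm b}$ every phase is regular. On $\mathcal M(u,v)$ we may assume $\mathsf{Det}(R)<HK$, and then every phase with $HK\Delta\ge\mathsf{Det}(R)$ is regular. Indeed, (10) with $\zeta=SA/(\epsilon^2R)$ gives $uB^{-v}\le\Delta$, and hence $ub^{-v}\le\sqrt{SH}\,\Delta\le b/H$. The three conditions now follow from (1).

We analyze a regular phase.

**The model step.** Let $N$ be the sum of $d_k(x)$ over the episodes of this step so far. By Lemma 1, $|\hat N(x,s')-NP_x(s')|\le E_W$. So the numerator of $\underline P_x(s')$ is at most $NP_x(s')$, and its denominator is at least $N$. It follows that
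$$\underline P\le P,\qquad\underline d^\pi\le d^\pi,\qquad1-\sum_{s'}\underline P_x(s')\le\min\{1,\,2SE_W/N\}.$$

Suppose the step lasts $n$ episodes, of which $n_x$ prescribe $x$. Put $a_x=2S\gamma\sqrt{Hn_x}$, and let $N_k(x)$ be the value of $N$ before episode $k$. Each policy played has leak above $\Delta$, so
$$n\Delta\le\sum_{x:\,n_x\ge1}\sum_kd_k(x)\min\Big\{1,\frac{a_x}{N_k(x)}\Big\}\le3\ln(1+K)\sum_xa_x.$$
The second inequality uses $\min\{1,a/N_k\}\le3a/(a+N_{k+1})$ for $a\ge1$.

By Cauchy–Schwarz, $\sum_x\sqrt{n_x}\le SH\sqrt{An}$. Hence $n=\tilde O(S^4AH^3/(\epsilon\Delta)^2)$, which is $\tilde O(m)$ by (11). At the end of the step, each layer has lost mass at most $\Delta$. Therefore
$$\|d^\pi-\underline d^\pi\|_1\le H\Delta\quad\text{for all }\pi\in\Pi.\tag{12}$$

**The scan step.** Put $t=\beta_b-\beta_B\ge0$. The mean of $T$ under $\pi$ is $f(\pi)=\langle d^\pi,t\rangle$. By regularity,
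$$f(\pi)\le H\max_xt(x)\le H\sqrt{SH}\,\Delta\le\min\{B,g_{i_*}\}.$$
Lemma 3 with $c=B$ shows that $T$ is admissible. So each average at level $i$ is within $g_i/4$ of the corresponding $f(\pi)$. The length of the step is
$$\tilde O\Big(SHD+\frac{B^2D}{\epsilon^2H^2\Delta^2}\Big)=\tilde O(m).$$

An alarm implies that $f(\pi)>g_0/4$ for some $\pi$, and hence
$$\max_x\beta_b(x)>\frac{\Delta}{4\sqrt{DL}}.\tag{13}$$

Conversely, suppose $\mu\{f>g_i\}>2^{-i}$. Except with probability $e^{-L}$, one of the $2^iL$ draws has $f>g_i$ and causes an alarm. We discard these failure events, whose total probability is at most $1/K$. If there is no alarm, then
$$\mathbb E_\mu f^2\le g_0^2+\sum_{i<i_*}2^{-i}g_{i+1}^2=(1+2i_*)g_0^2\le\frac{H^2\Delta^2}D.$$
Since $0\le\langle\underline d^\pi,t\rangle\le f(\pi)$, Lemma 4 gives
$$\langle\underline d^\pi,t\rangle\le H\Delta\quad\text{for all }\pi\in\Pi.\tag{14}$$

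**The estimation step.** If it lasts $n$ episodes, Lemma 2(a) and $\underline d^\pi\le d^\pi$ give
$$nH\Delta\le H+20\gamma SHy\sqrt{AL^3n}.$$
Thus $n=\tilde O(my^2/b^2)$.

Since $y\ge b$ is safe, Lemma 2(b) gives $|\overline r-r|\le w+\beta_y$. Moreover $\langle\underline d^\pi,\beta_y\rangle\le2H\Delta$ for all $\pi\in\Pi$. After an alarm, this follows from regularity. Without an alarm, it follows from $\beta_b=\beta_B+t$ and (14). Together with (12) and the stopping rule,
$$|\hat J(\pi)-J(\pi)|\le4H\Delta\quad\text{for all }\pi\in\Pi.$$
So an optimal policy in $\Pi$ survives elimination, and every survivor is then $16H\Delta$-optimal.

**Summing over phases.** On $\mathcal M(u,v)$, let $\Delta_*=\max\{R,\mathsf{Det}(R)\}/(HK)$. On $\mathcal M_{\rm b}$, let $\Delta_*=R/(HK)$. The phases with $\Delta\ge\Delta_*$ come first and are regular.

By induction, every policy played in such a phase is $32H\Delta$-optimal. Since $H\Delta m=R$, the phase costs $\tilde O(R)$ without an alarm and $\tilde O(SHR)$ with one.

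The last of these phases has $\Delta<2\Delta_*$. Because $\Pi$ only shrinks, every later episode costs at most $32H\Delta_*$, whatever happens in later phases. This proves (b).

For (a), it suffices to exclude alarms. On $\mathcal M_{\rm b}$ we have $\beta_b=0$, so (13) fails. Now let $u'=4u\sqrt{DL}$, and suppose $\mathsf{Est}(u',v)\le R$. By (2), $\mathsf{Det}(u',v;R/(SH))\le R$. In particular $\mathsf{Det}(u,v;R)\le R$, so all phases are regular. By (10), $u'b^{-v}\le\Delta$ in every phase, so (13) fails again.

For (c), consider a phase with $\Delta\ge\Delta_*$. There $(u/\Delta)^{1/v}\le B$. So the threshold after an alarm is $y=\max\{b,(u/\Delta)^{1/v}\}$, which satisfies $\beta_y\le\Delta$. The accuracy analysis is unchanged.

Put $\Delta_e=u^{\frac1{1+v}}(S^2A/(\epsilon^2K))^{\frac v{2+2v}}$. The estimation step now lasts
$$\tilde O\big(m+K(\Delta_e/\Delta)^{2+2/v}\big)$$
episodes, and never more than $K$. Since $\Delta\min\{1,(\Delta_e/\Delta)^{2+2/v}\}\le\min\{1,\Delta_e\}$, it costs $\tilde O(R+\mathsf{Est})$. On $\mathcal M_{\rm b}$ there is still no alarm. ∎

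### D.2 Proof of Corollary 2

The lower bound follows from Theorems 3 and 4.

For the upper bound, let $\lambda$ be the factor hidden in the bound on $\mathcal M_{\rm b}$ in Theorem 2. With $\eta$ as in Section C.3, the assumption on $K$ says $\eta\le S^{-2}H^{-3}$. Hence
$$R_2=SH^{5/2}K\eta\le HK\sqrt\eta\le\mathsf{Est}.$$
Apply Theorem 2(c) with input $R'=\min\{R/\lambda,\mathsf{Est}\}\ge R_2$. By (2), $\mathsf{Det}(R')\le\lambda\,\mathsf{Det}(R)+\mathsf{Est}$, which gives the stated rate. The last sentence of the corollary follows from Theorem 2(a) and (b) with input $R/\lambda$. ∎

## E. Proofs of Section 5

### E.1 Proof of Theorem 3

Let $\eta=S\sqrt{A/K}/\epsilon$, and put
$$\delta=\tfrac1{10}\min\{1,\eta\},\qquad\Delta=\min\{1,\,u^{\frac1{1+v}}\delta^{\frac v{1+v}}\}.$$
At every step the state is uniform and independent of the past. For a map $\phi$ from pairs $(h,s)$ to actions, cell $(h,s,\phi(h,s))$ pays $\Delta/\delta$ with probability $\delta$. All other rewards are zero. The means are at most $1$, and the $(1+v)$-th moments are at most $\Delta^{1+v}\delta^{-v}\le u$. Draw $\phi$ uniformly at random.

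Fix $(h,s)$ and the values of $\phi$ elsewhere. Let $\mathbb P_a$ be the transcript law when $\phi(h,s)=a$. Let $\mathbb P_\emptyset$ be the law when no action pays at $(h,s)$. Put $N_a=\sum_k\pi_{k,h}(a\mid s)$, so that $\sum_aN_a=K$.

Under a policy $\pi$, the two trajectory laws are at distance at most $\delta\,\pi_h(a\mid s)/S$. By Lemma 5,
$$\frac1A\sum_a\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_a)\le\frac{12\epsilon^2\delta^2K}{S^2A}\le0.12.$$
Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_aN_a\le\frac KA+K\sqrt{0.06}\le\frac{3K}4.$$

So each pair $(h,s)$ contributes at least $\Delta K/(4S)$ to the average regret. The total is at least
$$\frac{HK\Delta}4\ge\frac{\mathsf{Est}}{4\sqrt{10}}\ge\frac{\mathsf{Est}}{13}.\qquad∎$$

### E.2 Proof of Theorem 4

**The instances.** Let $t=\lceil\log_AS\rceil$ and $\ell=\lfloor H/(t+1)\rfloor\ge H/(2t+2)$. The states are the residues modulo $S$, the actions are $0,\dots,A-1$, and the initial state is $0$. Action $a$ in state $s$ leads to $As+a\bmod S$. Any state can then be reached from any other in exactly $t$ steps.

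Rewards are paid only at the steps $i(t+1)$, for $1\le i\le\ell$. A policy can select any state-action pair at each of these steps, independently of its earlier selections. Put
$$\zeta=\frac{SA}{\epsilon^2R},\qquad g=\frac1{20}\min\{1,\,u^{\frac2{2+v}}\zeta^{\frac v{2+v}}\},\qquad B=(u/g)^{1/v},\qquad\delta=g/B.$$

In the null MDP, the pair $(0,0)$ pays $g/2$ at each reward step, and all other rewards are zero. This MDP belongs to $\mathcal M_{\rm b}$.

Let $\phi_1,\dots,\phi_\ell$ be independent and uniform on the other $M=SA-1\ge2$ pairs. The alternative MDP $\phi$ differs from the null in one respect: at the $i$-th reward step, the pair $\phi_i$ pays $B$ with probability $\delta$. This reward has mean $g\le1$ and $(1+v)$-th moment $gB^v=u$. So the alternative belongs to $\mathcal M(u,v)$.

**The alternatives are hard to detect.** For a policy $\pi$, let $q_i$ be the law of its state-action pair at the $i$-th reward step. This law is the same in all of these MDPs. Put $\kappa(\pi)=\sum_i(1-q_i(0,0))$. The regret in the null MDP is $\frac g2\,\mathbb E_0\sum_k\kappa(\pi_k)$, so
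$$\mathbb E_0\sum_k\kappa(\pi_k)\le2R/g.$$

The trajectory laws in the null and the alternative are at distance at most $\delta\sum_iq_i(\phi_i)$. By independence of the $\phi_i$, and since $\kappa\le H\le2M$,
$$\mathbb E_{\phi}\Big(\sum_iq_i(\phi_i)\Big)^2\le\frac\kappa M+\frac{\kappa^2}{M^2}\le\frac{3\kappa}M.$$
Under the null, the policies played are independent of $\phi$. Lemma 5 and $M\ge SA/2$ now give
$$\mathbb E_\phi\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\phi)\le\frac{72\epsilon^2\delta^2R}{gM}\le\frac{144\,g^{1+2/v}}{u^{2/v}\zeta}\le\frac{144}{20^3}<0.02.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between the transcript laws is at most $0.1$.

**Regret in the alternatives.** Let
$$f_\phi=\frac1{\ell K}\sum_k\sum_iq_{k,i}(\phi_i)\in[0,1],$$
where $q_{k,i}$ is the law $q_i$ for the policy $\pi_k$. Averaged over $\phi$, the mean of $f_\phi$ under $\mathbb P_0$ is at most $1/M\le1/2$. Its averaged mean under $\mathbb P_\phi$ is therefore at most $0.6$.

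In the MDP $\phi$, each reward step at which the policy misses $\phi_i$ loses at least $g/2$. So for some $\phi$ the regret is at least
$$0.2\,g\,\ell K\ \ge\ \frac{\mathsf{Det}(u,v;R)}{200\,(t+1)}.\qquad∎$$
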